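\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{Posterior Ratio Estimation at the Minimax Rate\\ for Arbitrary Likelihood Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Posterior Ratio Estimation (PRE) compares two posteriors of a latent variable using likelihood functions and prior samples. Its consistency theorem, due to Liu, Zhang, Yi and Kolar, assumes bounds on a sample gradient and a sample Hessian, which they verify for bounded likelihoods and ratios. However, informative observations produce very uneven importance weights. In this paper, we determine the minimax error for \emph{every} distribution of these weights, jointly in the dimension, the two sample sizes and the confidence level, with no logarithmic loss. The rate is attained by a new estimator, which is defined by convex programs and needs no knowledge of the weight distribution. A necessary and sufficient condition for uniform consistency follows. Finally, we give a finite-sample bound for the original estimator under first moments alone, and show that it can fail to exist at sample sizes where the new one is consistent.
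\end{abstract}

\section{Introduction}
Many learning problems ask how one distribution differs from another, and a direct answer is to fit a model of their density ratio, as the Kullback--Leibler Importance Estimation Procedure (KLIEP) does \cite{sugiyama}. Liu, Zhang, Yi and Kolar \cite{liu} carried this idea over to latent variables. Their method, Posterior Ratio Estimation (PRE), fits a log-linear model to the ratio of two posteriors from two likelihoods and from $n_p$ and $n_q$ draws of the priors. Their main theorem \cite[Theorem 1]{liu} gives consistency, with error of order $(n_p\wedge n_q)^{-1/2}$, provided that the sample gradient is of that order and the sample Hessian is bounded below near the target. They verify these conditions when the ratio model and the likelihood are bounded above and below.

Other finite-sample analyses also keep the weights under control. Kim, Liu and Kolar \cite{kim} study sparse KLIEP with a bounded ratio. Givens, Liu and Reeve \cite{givens} prove upper and lower bounds for a weighted KLIEP with bounded weights and features; their bounds match up to a factor depending on the dimension, the feature bound, the curvature and the norm of the parameter. Nagumo and Fujisawa \cite{nagumo} damp an unbounded ratio by a chosen weight function, with sparsity and contamination in view. For one fixed problem, consistency of such Monte Carlo likelihood estimators without boundedness is classical \cite{geyer}.

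Boundedness is a poor description of latent variable problems. The largest likelihood weight can grow exponentially with the length of the observation, and the ratio of two Gaussian densities can have infinite variance. Sharp results for general weights are known for a \emph{single integral}. Chatterjee and Diaconis \cite{cd} locate the sample size of importance sampling at the exponential of a KL divergence, and Block and Shetty \cite{block} characterize the sample complexity of estimating a normalizing constant. Posterior ratio estimation adds two difficulties: the target has $d$ coordinates, and the weights on one sample depend on the target itself.

We resolve both by adding a norm penalty to the entropy formulation of PRE. Theorem \ref{thm.main} bounds the error of the resulting estimator by population quantities, with no boundedness condition and no hypothesis on the sample. For well-conditioned features and weights distributed as $W_p$ and $W_q$, its error at confidence $1-e^{-t}$ is of order
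\[
K_{(d+t)/n_p}(W_p)+K_{(d+t)/n_q}(W_q),
\]
where
\begin{equation}\label{eq.K}
K_\epsilon(V):=\sup\big\{\E[|V|b]:\ 0\le b\le1,\ \E b^2\le\epsilon\big\}.
\end{equation}
Theorem \ref{thm.minimax} shows that no estimator does better, whatever the two weight distributions are. Theorem \ref{thm.pre} removes the sample conditions of \cite[Theorem 1]{liu} for the original estimator. Proposition \ref{prop.fail} shows why a new estimator is needed: the original one can require an arbitrarily large power of $d$ samples on problems where $n\gg d$ suffices.

\section{Penalized Posterior Ratio Estimation}
\subsection{Problem Setting}
We work in the setting of \cite{liu}. The priors $p$ and $q$ are unknown, and the inputs are
\begin{itemize}
\item likelihoods $l_p(x)=p(y_p|x)$ and $l_q(x)=q(y_q|x)$, for which $p(y_p)=\E_p l_p$ and $q(y_q)=\E_q l_q$ lie in $(0,\infty)$;
\item independent i.i.d.\ samples $\{x_p^{(i)}\}_{i=1}^{n_p}$ from $p$ and $\{x_q^{(i)}\}_{i=1}^{n_q}$ from $q$;
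\item a feature function $f$ with values in $\R^d$.
\end{itemize}
The two posteriors are denoted by $\pi_p$ and $\pi_q$.

\subsection{Posterior Ratio Model}
The model is $r(x;\delta)=e^{\ip{\delta}{f(x)}}/Z(\delta)$ with $Z(\delta)=\E_{\pi_q}e^{\ip{\delta}{f}}$. As in \cite{liu}, it need not be correct, and the target is the KL projection, which minimizes $\log Z(\delta)-\ip{\delta}{\E_{\pi_p}f}$. Throughout, we assume the optimality condition of \cite[Proposition 1]{liu}.

\begin{assumption}\label{ass}
There is $\delta^*$ with $Z(\delta^*)<\infty$ such that $f$ is integrable under both $\pi_p$ and $\pi_*:=r(\cdot;\delta^*)\pi_q$, with the same mean $m$.
\end{assumption}

By Jensen's inequality, this $\delta^*$ is a minimizer. The \emph{weights} of the problem are the densities of $\pi_p$ with respect to $p$ and of $\pi_*$ with respect to $q$:
\[
w_p:=\frac{l_p}{p(y_p)},\qquad w_q:=\frac{l_q\,r(\cdot;\delta^*)}{q(y_q)}.
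\]
The estimator $\hat\delta$ of \cite{liu} minimizes
\begin{equation}\label{eq.pre}
\ell(\delta)=\log\sum_i l_q(x_q^{(i)})e^{\ip{\delta}{f(x_q^{(i)})-\hat m}},\qquad
\hat m=\frac{\sum_i l_p(x_p^{(i)})f(x_p^{(i)})}{\sum_i l_p(x_p^{(i)})}.
\end{equation}

\subsection{Penalized Estimator}
Fix $k\ge d+2$; the failure probability will be $e^{-k}$. Given a sample $x_1,\dots,x_n$ with likelihood $l$, a center $c\in\R^d$ and a scale $\sigma\ge1$, let $g_i=(1,(f(x_i)-c)/\sigma)\in\R^{d+1}$ and
\begin{align*}
\Omega_{c,\sigma}(\mu)&:=3k\|\mu\|_\infty+\sqrt k\,\Big\|\sum_i\mu_i^2g_ig_i^\top\Big\|^{1/2},\\
H_{c,\sigma}(\mu)&:=\sum_i\mu_i\log\frac{\mu_i}{l(x_i)}+\Omega_{c,\sigma}(\mu).
\end{align*}
The second term of $\Omega_{c,\sigma}$ is $\sqrt k$ times the spectral norm of the matrix with rows $\mu_ig_i^\top$. Thus $\Omega_{c,\sigma}$ is a norm, nondecreasing in each $|\mu_i|$, and $H_{c,\sigma}$ is strictly convex. In the two steps below, $\mu$ ranges over probability vectors vanishing where $l(x_i)=0$, and a superscript indicates the sample.

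\paragraph{Step 1.} Let $c_0=f(x_p^{(1)})$, and let $J$ be the least integer with $2^J\ge1+\max_i\|f(x_p^{(i)})-c_0\|$. For $j=0,\dots,J$, compute
\[
\mu^{j}=\argmin_\mu H^p_{c_j,2^{J-j}}(\mu),\qquad c_{j+1}=\sum_i\mu^j_if(x_p^{(i)}).
\]
Set $\tilde m=c_{J+1}$.

\paragraph{Step 2.} Let $\tilde\delta$ minimize the convex function
\begin{equation}\label{eq.est}
\tilde\ell(\delta):=\max_\mu\Big\{\sum_i\mu_i\ip{\delta}{f(x_q^{(i)})-\tilde m}-H^q_{\tilde m,1}(\mu)\Big\}.
\end{equation}
If a step has no solution, set $\tilde\delta=0$. Removing the penalty gives $\tilde m=\hat m$ and $\tilde\ell=\ell$.

\subsection{Relationship with Robust Mean Estimation}
The $\ell_\infty$ term caps the weights, as truncated importance sampling does \cite{ionides}, here at a level determined by the data. Penalizing the dispersion of balancing weights is familiar from \cite{zubizarreta}. The use of a spectral norm to reweight a sample comes from robust mean estimation \cite{scv,hlz,dkp}, as does repeated recentering \cite{cdg}. Lemma \ref{lem.prune} below adapts the Gaussian rounding and minimax arguments of \cite{dl,hlz,dkp}.

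For the mean of a vector with bounded directional moments of order $\gamma\in(1,2]$, the optimal rate $((d+t)/n)^{1-1/\gamma}$ is due to Cherapanamjeri et al.\ \cite{ctbj}. Such methods act on a given set of vectors, whereas the summands on our $q$-sample involve the unknown $\delta^*$. Placing the penalty inside \eqref{eq.est} lets the reweighting move with $\delta$ while the objective stays convex. The main work is to show that it costs little in both bias and curvature.

\section{Consistency and Minimax Optimality of $\tilde\delta$}
\paragraph{Notations.} Vectors carry the Euclidean norm and matrices the spectral norm. The letter $C$ denotes an absolute constant that may change between occurrences. Let
\[
\phi:=(1,f-m),\qquad e_0:=(1,0,\dots,0),\qquad \psi_R(y):=\min\{Ry^2,|y|\}.
\]
When subscripts are omitted, the prior, $w$, $\pi$ and $n$ stand for either $(p,w_p,\pi_p,n_p)$ or $(q,w_q,\pi_*,n_q)$. In both cases $\E[w\phi]=\E_\pi\phi=e_0$. The functional \eqref{eq.K} is the dual form of Peetre's $K$-functional for $(L_1,L_2)$ \cite{bs}. It is a monotone norm and depends only on the law of $|V|$.

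\subsection{Consistency of $\tilde\delta$ under Population Conditions}
We measure noise and curvature by
\[
\kappa(\epsilon):=\sup_{\|v\|=1}K_\epsilon\big(w\ip{v}{\phi}^2\big),\qquad
\Gamma(R):=\inf_{\|v\|=1}\E_{\pi_*}\psi_R(\ip{v}{\phi}),
\]
where $v\in\R^{d+1}$ and $K_\epsilon$ is computed under the prior. Our main theorem compares the two.

\begin{thm}\label{thm.main}
There is an absolute constant $C_0$ with the following property. Suppose Assumption \ref{ass} holds, $k\ge d+2$, and $R>0$ satisfies
\begin{equation}\label{eq.cond}
\Gamma(R)>C_0\big[\kappa_p(k/n_p)+\kappa_q(k/n_q)\big].
\end{equation}
Then, with probability at least $1-e^{-k}$, both steps have solutions and every minimizer of \eqref{eq.est} satisfies $\|\tilde\delta-\delta^*\|\le R$.
\end{thm}

The proof is in Section \ref{sec.proof1}. We now bound the two sides of \eqref{eq.cond}.

\subsection{Lower Bound of $\Gamma$}
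By continuity and compactness, $\Gamma(R)>0$ for all $R>0$ unless $f$ lies $\pi_*$-almost surely in a hyperplane, in which case $\delta^*$ is not unique. Quantitative bounds follow from a small-ball condition, in the spirit of \cite{mendelson}, or from the population Hessian.

\begin{prop}\label{prop.gamma}
Let $A\ge1$.
\begin{itemize}
\item[(a)] If $\pi_*(|\ip v\phi|\ge1/A)\ge1/A$ for all unit $v$, then $\Gamma(R)\ge R/A^3$ for $R\le1$.
\item[(b)] If $\E_{\pi_*}\ip v\phi^4\le A$ for all unit $v$, then $\Gamma(R)\ge R(\lambda-AR^2)$, where $\lambda=1\wedge\lambda_{\min}(\mathrm{Cov}_{\pi_*}f)$.
\end{itemize}
\end{prop}
\begin{proof}
For (a), $\psi_R(y)\ge R/A^2$ when $|y|\ge1/A$. For (b), use $\psi_R(y)\ge Ry^2-R^3y^4$ and $\E_{\pi_*}\phi\phi^\top=\mathrm{diag}(1,\mathrm{Cov}_{\pi_*}f)$.
\end{proof}

\subsection{Convergence of $\kappa$}
\begin{prop}\label{prop.K}
The following hold for every $\epsilon>0$.
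\begin{itemize}
\item[(a)] $K_\epsilon(V)\le K_{j\epsilon}(V)\le\sqrt j\,K_\epsilon(V)$ for $j\ge1$.
\item[(b)] $K_\epsilon(V)\le\epsilon^{1-1/\gamma}(\E|V|^\gamma)^{1/\gamma}$ for $1\le\gamma\le2$.
\item[(c)] If $W\ge0$, $\E W=1$ and $L>0$, then
\[
(1\wedge\sqrt{\epsilon L})\,\E[W;W>L]\le K_\epsilon(W)\le\E[W;W>L]+\sqrt{\epsilon L}.
\]
\item[(d)] If $\E_\pi\ip v\phi^4\le A$ for all unit $v$, then $\kappa(\epsilon)\le\sqrt{AK_\epsilon(w)}$.
\item[(e)] If a nonnegative function $W$ of $x$ satisfies
\begin{equation}\label{eq.env}
\E\big[w^2\ip v\phi^4\,\big|\,W\big]\le A^2W^2\quad\text{for all unit }v,
\end{equation}
then $\kappa(\epsilon)\le AK_\epsilon(W)$.
\end{itemize}
\end{prop}
\begin{proof}
For (a), replace $b$ by $b/\sqrt j$. Part (b) is H\"older's inequality. For the lower bound in (c), take $b=(1\wedge\sqrt{\epsilon L})\mathbf 1\{W>L\}$ and use $\PP(W>L)\le1/L$. For the upper bound, split $W$ at $L$ and apply (b) with $\gamma=1$ and $\gamma=2$.

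By Cauchy--Schwarz, $\E[w\ip v\phi^2b]$ is at most $(A\,\E[wb^2])^{1/2}$ in case (d) and at most $A\,\E[W\,\E[b^2|W]^{1/2}]$ in case (e). If $b$ is admissible in \eqref{eq.K}, so are $b^2$ and $\E[b^2|W]^{1/2}$.
\end{proof}

Splitting as in (c) shows that $K_\epsilon(V)\to0$ as $\epsilon\to0$ for every integrable $V$. Hence $\kappa(\epsilon)\to0$ as soon as $f$ has two moments under $\pi$, with no condition on the weights.

\subsection{Minimax Optimality of $\tilde\delta$}
Fix any two laws of nonnegative variables $W_p,W_q$ with mean one. Let $\mathcal C_A(W_p,W_q)$ be the class of $d$-dimensional problems that satisfy Assumption \ref{ass}, the condition of Proposition \ref{prop.gamma}(a), and \eqref{eq.env} under each prior, for functions having these two laws. For instance, \eqref{eq.env} holds with $W=w$ if the standardized features have bounded directional fourth moments given the weight.

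\begin{thm}\label{thm.minimax}
There are absolute constants $A_0\ge1$ and $c_*>0$ such that the following holds for all $A\ge A_0$, all $W_p,W_q,d,n_p,n_q$ and all $t\ge2$. Put $k=d+t$ and
\[
\mathcal R:=K_{k/n_p}(W_p)+K_{k/n_q}(W_q).
\]
\begin{itemize}
\item[(i)] If $2C_0A^4\mathcal R\le1$, then every problem in $\mathcal C_A(W_p,W_q)$ has
\[
\PP\big(\|\tilde\delta-\delta^*\|>2C_0A^4\mathcal R\big)\le e^{-t}.
\]
\item[(ii)] For every estimator $\bar\delta$, some problem in $\mathcal C_A(W_p,W_q)$ has
\[
\PP\big(\|\bar\delta-\delta^*\|\ge c_*\mathcal R\big)>e^{-t}.
\]
\item[(iii)] Let $A$ be fixed and let $W_p,W_q,d,n_p,n_q$ vary along a sequence. A uniformly consistent estimator exists if and only if, for both samples,
\begin{equation}\label{eq.iff}
\E[W;\,W>\eta n/d]\to0\quad\text{for every }\eta>0.
\end{equation}
\end{itemize}
\end{thm}

The proof is in Section \ref{sec.proof2}. The competitor in (ii) may know $A$ and both weight laws, whereas $\tilde\delta$ uses only $k$.

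\subsection{Consistency of the Unpenalized Estimator}
The same tools apply to $\hat\delta$, for which the first power of the features suffices. Let
\[
\bar\kappa(\epsilon):=\sup_{\|v\|=1}K_\epsilon(w\ip v\phi).
\]
Since $2|\ip v\phi|\le\ip v\phi^2+\ip{e_0}\phi^2$, we have $\bar\kappa\le\kappa$.

\begin{thm}\label{thm.pre}
There is an absolute constant $C_1$ with the following property. Suppose Assumption \ref{ass} holds, $\eta\in(0,1)$ and
\[
\Gamma(R)>C_1\eta^{-1}\sqrt d\,\big[\bar\kappa_p(1/n_p)+\bar\kappa_q(1/n_q)\big].
\]
Then, with probability at least $1-\eta$, \eqref{eq.pre} has a minimizer and every minimizer satisfies $\|\hat\delta-\delta^*\|\le R$.
\end{thm}

The proof is in Section \ref{sec.proof3}. Assumption \ref{ass} alone gives $\bar\kappa(\epsilon)\le K_\epsilon(w\|\phi\|)\to0$, so the theorem supplies a rate for every problem with a unique $\delta^*$. If $w\phi$ is square integrable under both priors, this is the $(n_p\wedge n_q)^{-1/2}$ rate of \cite{liu}, now without conditions on the sample. For fixed $d$ and $\eta$ the bound has the order of $\mathcal R$, but Section \ref{sec.power} shows that $\hat\delta$ is far from optimal when $d$ grows.

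\section{Lagrangian Dual of \eqref{eq.est}}
The maximizer $\mu(\delta)$ in \eqref{eq.est} is unique, so Danskin's theorem gives $\nabla\tilde\ell(\delta)=\sum_i\mu_i(\delta)f(x_q^{(i)})-\tilde m$. This vanishes at a minimizer $\tilde\delta$. Therefore $\mu(\tilde\delta)$ solves
\[
\min_\mu H^q_{\tilde m,1}(\mu)\quad\text{subject to}\quad\sum_i\mu_if(x_q^{(i)})=\tilde m,
\]
and $\tilde\delta$ is a multiplier of the constraint. This is the entropy program of \cite[Section 4]{liu} with a norm added. The whole procedure consists of $J+2$ convex programs over a simplex, where $J$ is logarithmic in the spread of the observed features.

\section{Examples and Applications}
\subsection{Informative Observations}
Under the size-biased law $W\,d\PP$, suppose $\log W$ has mean $\mathrm{KL}$ and standard deviation $\varsigma$. When $W=w$, this mean is the KL divergence of $\pi$ from the prior. By Chebyshev's inequality, \eqref{eq.iff} holds if
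\[
\frac{\log(n/d)-\mathrm{KL}}{1+\varsigma}\to+\infty,
\]
and fails if this ratio tends to $-\infty$. The critical sample size is thus $d\,e^{\mathrm{KL}}$, up to the fluctuations of the log-weight. This is the counterpart of the threshold of \cite{cd} for the ratio parameter, and it applies to all estimators. By Propositions \ref{prop.gamma}(b) and \ref{prop.K}(d), sufficiency with $W=w$ does not need \eqref{eq.env}: bounded directional fourth moments under $\pi_p$ and $\pi_*$, with $\lambda$ bounded below, are enough.

\subsection{Power-Law Weights}\label{sec.power}
Let $W=(1-1/\gamma)U^{-1/\gamma}$, where $U$ is uniform on $(0,1)$ and $\gamma>1$. For $\epsilon\le1/2$, up to constants depending on $\gamma$,
\[
K_\epsilon(W)\asymp
\begin{cases}
\epsilon^{1-1/\gamma},&1<\gamma<2,\\
\sqrt{\epsilon\log(1/\epsilon)},&\gamma=2,\\
\sqrt\epsilon,&\gamma>2.
\end{cases}
\]
For the upper bounds, split at $U=\epsilon$ and use Proposition \ref{prop.K}(b). For the lower bounds, take $b$ equal to $\mathbf 1\{U\le\epsilon\}$, $\sqrt{\epsilon/(U\log(e/\epsilon))}\,\mathbf 1\{U>\epsilon\}$ and $\sqrt\epsilon$, respectively.

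\begin{prop}\label{prop.fail}
Fix $\gamma\in(1,2)$. Under both priors let $x=(U,\Xi)$, with $\Xi\sim\mathcal N(0,I_d)$ independent of $U$. Let $l_p=l_q=W$, $f=\Xi$ and $n_p=n_q=n\to\infty$, and suppose
\[
n^{2-2/\gamma}\log n\ll d\ll n.
\]
Then, with probability tending to one, $\inf_\delta\ell(\delta)=-\infty$, while $\tilde\delta$ with $k=d+2$ has error $O((d/n)^{1-1/\gamma})$.
\end{prop}
\begin{proof}
Here $\delta^*=m=0$ and $w_p=w_q=W$. The claim on $\tilde\delta$ follows from Theorem \ref{thm.main} and Propositions \ref{prop.gamma}(b) and \ref{prop.K}(e).

Given the weights $W_i$ of the $p$-sample, $\hat m\sim\mathcal N(0,s^2I_d)$ with $s\ge\max_iW_i/\sum_iW_i$. Now $\sum_iW_i/n\to1$, and $n^{-1/\gamma}\max_iW_i$ converges in law to a positive variable. Hence $\|\hat m\|/\sqrt{\log n}\to\infty$ in probability. The direction $e=\hat m/\|\hat m\|$ is independent of the $q$-sample, so $\max_i\ip{e}{f(x_q^{(i)})}\le2\sqrt{\log n}$ with probability at least $1-1/n$. When this maximum is below $\|\hat m\|$, we have $\ell(ue)\to-\infty$ as $u\to\infty$.
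\end{proof}

Taking $\gamma$ close to one, the original estimator fails with $n$ equal to any prescribed power of $d$ greater than one, although the two posteriors are identical.

\section{Conclusions}
We determined the minimax error of posterior ratio estimation for every distribution of the weights and attained it by convex programming. The optimality statement has two limits. Its constants depend on the conditioning parameter $A$, and we have not optimized that dependence. Also, it concerns the KL projection studied in \cite{liu}: the lower bound uses misspecified ratios, so it does not constrain procedures that may assume the model to be exact. We make no claim of asymptotic normality for $\tilde\delta$.

\newpage
\section{Proof of Theorem \ref{thm.main}}\label{sec.proof1}
We first treat one sample $x_1,\dots,x_n$, from either prior. Write
\[
D=d+1\le k,\qquad a=w/n,\qquad \kappa=\kappa(k/n),\qquad M=\kappa/k,
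\]
and $a_i=a(x_i)$, $f_i=f(x_i)$, $\phi_i=\phi(x_i)$. Under \eqref{eq.cond}, $0<\kappa<\infty$. Let $h(y)=\min\{y^2,|y|\}$, and let $[y]_M$ be the projection of $y$ onto $[-M,M]$.

\subsection{Concentration}
We will repeatedly use the following implication for $Y\ge0$:
\begin{equation}\label{eq.huber}
K_\epsilon(Y)\le\epsilon\quad\Longrightarrow\quad\E h(Y)\le\epsilon.
\end{equation}
To prove it, let $b=Y\wedge1$ and $s=\E b^2$, so that $s\le\E[Yb]=\E h(Y)$. If $s>\epsilon$, then $b\sqrt{\epsilon/s}$ is admissible in \eqref{eq.K}, which gives the contradiction $\E[Yb]\le\sqrt{s\epsilon}<s$. Hence $b$ itself is admissible, and \eqref{eq.huber} follows. Note also that $h(Y)$ dominates $(Y-1)_+$ and $1\wedge Y^2$.

For a standard Gaussian $\zeta\in\R^D$ we have $\|\phi\|=\sqrt{\pi/2}\,\E_\zeta|\ip\zeta\phi|$. Fubini's theorem then gives
\begin{equation}\label{eq.norm}
K_\epsilon(w\|\phi\|)\le2\sqrt D\,\bar\kappa(\epsilon).
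\end{equation}

\begin{lem}\label{lem.conc}
Let $\psi$ be $2$-Lipschitz with $|\psi(y)|\le|y|$. Each of the following holds with probability at least $1-e^{-2k}$:
\begin{align}
&\sum_i\log_+(a_i/M)<3k,\label{eq.E1}\\
&\sup_{\|v\|,\|v'\|\le1}\sum_i\min\big\{M^2,a_i^2\ip v{\phi_i}^2\ip{v'}{\phi_i}^2\big\}\le CkM^2,\label{eq.E2}\\
&\sup_{\|v\|\le1}\Big|\sum_i\big[a_i\psi(\ip v{\phi_i})\big]_M-\E_\pi\psi(\ip v\phi)\Big|\le CkM.\label{eq.E3}
\end{align}
The claim on \eqref{eq.E3} also holds with $M=\bar\kappa(k/n)/k$, whether or not $\kappa$ is finite.
\end{lem}
\begin{proof}
\emph{Proof of \eqref{eq.E1}.} Taking $v=e_0$ in the definition of $\kappa$ gives $K_{k/n}(a/M)\le k/n$. By \eqref{eq.huber},
\[
\E\exp\sum_i\log_+(a_i/M)=\big(1+\E(a/M-1)_+\big)^n\le e^k.
\]
Now apply Markov's inequality.

\emph{Proof of \eqref{eq.E2}.} We use Gaussian PAC-Bayesian smoothing, as in \cite{cg}. For $\xi\in\R^D$ put $\chi_\xi=1\wedge(a\ip\xi\phi^2/M)^2$. By \eqref{eq.huber} and scaling, $n\E\chi_\xi\le k(1+\|\xi\|^4)$. Since $e^y\le1+2y$ on $[0,1]$, the variable
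\[
\int\exp\Big(\sum_i\chi_\xi(x_i)-2k(1+\|\xi\|^4)\Big)\rho_0(d\xi),\qquad \rho_v:=\mathcal N(v,I/D),
\]
has mean at most one. With probability at least $1-e^{-2k}$ it is at most $e^{2k}$.

For $\|v\|\le1$ we have $\mathrm{KL}(\rho_v\|\rho_0)\le D/2$ and $\int\|\xi\|^4d\rho_v\le32$. The variational inequality $\int F\,d\rho_v\le\mathrm{KL}(\rho_v\|\rho_0)+\log\int e^Fd\rho_0$ therefore gives, for all such $v$ at once,
\[
\sum_i\int\chi_\xi(x_i)\,\rho_v(d\xi)\le68k+D/2.
\]
By symmetry, $|\ip\xi\phi|\ge|\ip v\phi|$ with $\rho_v$-probability at least $1/2$. Hence $\sum_i\chi_v(x_i)\le137k$. The $i$th summand in \eqref{eq.E2} is at most $M^2(\chi_v(x_i)+\chi_{v'}(x_i))$.

\emph{Proof of \eqref{eq.E3}.} We use only $kM\ge\bar\kappa(k/n)$. By \eqref{eq.huber}, $n\E h(a\ip v\phi/M)\le k$ for $\|v\|\le1$. Thus the expectation of the clipped sum is within $kM$ of $\E_\pi\psi(\ip v\phi)$, and its variance is at most $kM^2$. Let $\mathcal Z$ be the supremum of its absolute deviation from its expectation.

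Let $\mathcal A=\{a\|\phi\|\le2\sqrt DM\}$. By \eqref{eq.huber} and \eqref{eq.norm},
\[
n\PP(\mathcal A^c)\le k,\qquad n\E[a^2\|\phi\|^2;\mathcal A]\le4DkM^2.
\]
The $i$th summand is a $2$-Lipschitz function of $a_i\ip v{\phi_i}$ that vanishes at zero. By the contraction inequality \cite[Theorem 4.12]{lt}, applying such functions increases an expected absolute Rademacher supremum by a factor of at most $4$. Symmetrize with independent signs $\varepsilon_i$, bound the terms outside $\mathcal A$ by $M$, and contract the others:
\[
\E\mathcal Z\le2kM+8\,\E\Big\|\sum_i\varepsilon_ia_i\phi_i\mathbf 1_{\mathcal A}(x_i)\Big\|\le2kM+16\sqrt{Dk}\,M\le18kM.
\]
For centered i.i.d.\ summands bounded by $2M$, with total variance at most $\mathcal V$, Talagrand's inequality \cite{bousquet} states that $\mathcal Z\le2\E\mathcal Z+C(\sqrt{\mathcal Vu}+Mu)$ with probability at least $1-e^{-u}$. Take $\mathcal V=kM^2$ and $u=2k$.
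\end{proof}

Call the sample \emph{good} if \eqref{eq.E1} and \eqref{eq.E2} hold, and \eqref{eq.E3} holds for both $\psi(y)=y$ and $\psi=\psi_R$. Since $k\ge3$, both samples are good with probability at least $1-8e^{-2k}\ge1-e^{-k}$. The rest of the proof is deterministic.

\begin{lem}\label{lem.prune}
Let the sample be good, $\|v\|\le1$ and $b_i=a_i|\ip v{\phi_i}|$. For every $S\succeq0$ with trace one,
\begin{equation}\label{eq.round}
\sum_i\min\{M^2,b_i^2\phi_i^\top S\phi_i\}\le CkM^2.
\end{equation}
Moreover, there is $s\in[0,1]^n$, with $s_i=0$ whenever $b_i>M$, such that
\[
\sum_i(1-s_i)\le Ck,\qquad\Big\|\sum_is_ib_i^2\phi_i\phi_i^\top\Big\|\le CkM^2.
\]
\end{lem}
\begin{proof}
Let $\zeta\sim\mathcal N(0,S)$. By \eqref{eq.E2},
\[
\sum_i\min\{M^2,b_i^2\ip\zeta{\phi_i}^2\}\le CkM^2(1+\|\zeta\|^2).
\]
We have $\E\|\zeta\|^2=1$, and $\ip\zeta{\phi_i}^2\ge\phi_i^\top S\phi_i$ with probability at least $1/4$. Averaging over $\zeta$ gives \eqref{eq.round}.

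The left side of \eqref{eq.round} equals
\[
\min_{s\in[0,1]^n}\sum_i\big[(1-s_i)M^2+s_ib_i^2\phi_i^\top S\phi_i\big].
\]
The sum is affine in each of $s$ and $S$, and both range over compact convex sets. The minimax theorem therefore gives one $s$ with
\[
M^2\sum_i(1-s_i)+\Big\|\sum_is_ib_i^2\phi_i\phi_i^\top\Big\|\le CkM^2.
\]
By \eqref{eq.E2} with $v'=e_0$, at most $Ck$ indices have $b_i>M$. Set $s_i=0$ at those indices.
\end{proof}

\subsection{Gradient and Curvature of the Penalized Objective}
Suppose some $a_i$ is positive, and discard the indices with $a_i=0$. With $\Omega=\Omega_{c,\sigma}$, define for $u\in\R^D$
\begin{equation}\label{eq.G}
G(u):=\max_{\mu\ge0}\Big\{\sum_i\mu_i\Big(\ip u{\phi_i}+1-\log\frac{\mu_i}{a_i}\Big)-\Omega(\mu)\Big\}.
\end{equation}
The total mass of $\mu$ is now free. The function $G$ is finite and convex.

\begin{lem}\label{lem.det}
Let the sample be good, $\sigma\ge1$ and $\|c-m\|\le\sigma$. Let $\mu$ be the maximizer in \eqref{eq.G} at $u=0$. Then
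\begin{equation}\label{eq.grad}
\Big|\sum_i\mu_i-1\Big|+\frac1\sigma\Big\|\sum_i\mu_i(f_i-m)\Big\|\le C\kappa,
\end{equation}
and for every unit vector $v$,
\begin{equation}\label{eq.curv}
G(Rv)-G(0)\ge R\sum_i\mu_i\ip v{\phi_i}+\frac R4\E_\pi\psi_R(\ip v\phi)-CR\kappa.
\end{equation}
\end{lem}
\begin{proof}
We have $g_i=T\phi_i$, where
\[
T=\begin{pmatrix}1&0\\(m-c)/\sigma&I/\sigma\end{pmatrix},\qquad\|T\|\le2.
\]
Let $N=\|\sum_i\mu_i^2g_ig_i^\top\|^{1/2}$.

\emph{Optimality conditions.} The entropy has infinite slope at zero and $\Omega$ is Lipschitz, so all $\mu_i$ are positive and $N>0$. Stationarity gives $\mu_i=a_ie^{-z_i}$ for some $z\in\partial\Omega(\mu)$. Write $z=z'+z''$ according to the two terms of $\Omega$.

The vector $z'$ is nonnegative, sums to $3k$, and is supported where $\mu_i=\|\mu\|_\infty$. Since $N=\max_{\|e\|=1}(\sum_i\mu_i^2\ip e{g_i}^2)^{1/2}$, its subgradients are averages of the gradients at maximizing vectors $e$. Hence, for some $S\succeq0$ with trace one,
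\[
z_i''=\frac{\sqrt k}{N}\,\mu_i\,g_i^\top Sg_i\ge0,\qquad\sum_i\mu_iz_i''=\sqrt kN.
\]
In particular $\mu_i\le a_i$. As $\Omega$ is a norm, we also have
\begin{equation}\label{eq.dualnorm}
|\ip z\nu|\le\Omega(\nu)\quad\text{for every vector }\nu.
\end{equation}

\emph{Size of the penalty.} On the support of $z'$ we have $z_i'\le z_i=\log(a_i/\|\mu\|_\infty)$. If $\|\mu\|_\infty>M$, summing would give $3k\le\sum_i\log_+(a_i/M)$, contrary to \eqref{eq.E1}. Thus $\|\mu\|_\infty\le M$.

Next we show that
\begin{equation}\label{eq.N}
\sqrt kN\le C\kappa.
\end{equation}
We may assume $N\ge\sqrt kM$, since otherwise \eqref{eq.N} is immediate. Then $\mu_iz_i''\le a_i^2g_i^\top Sg_i/M$. Also,
\[
\mu_iz_i''\le\mu_i\log\frac{a_i}{\mu_i}=\mu_i\log\frac{a_i}M+\mu_i\log\frac M{\mu_i}\le M\log_+\frac{a_i}M+M.
\]
Taking the smaller bound for each $i$,
\[
\sqrt kN\le M\sum_i\log_+\frac{a_i}M+\frac1M\sum_i\min\{M^2,a_i^2\phi_i^\top T^\top ST\phi_i\}\le CkM.
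\]
The last step uses \eqref{eq.E1}, the bound $\mathrm{tr}(T^\top ST)\le4$, and \eqref{eq.round} with $v=e_0$.

\emph{Bias.} Fix $\|v\|\le1$. Put $y_i=\ip v{\phi_i}$ and $b_i=a_i|y_i|$, and take $s$ from Lemma \ref{lem.prune}. With products of vectors taken coordinatewise, $s_i^2\le s_i$ gives
\begin{equation}\label{eq.sb}
\Omega(sb)\le3kM+2\sqrt k\,(CkM^2)^{1/2}\le C\kappa.
\end{equation}
Let $\psi$ be the identity or $\psi_R$. Since $0\le a_i-\mu_i\le a_iz_i$, \eqref{eq.dualnorm} and \eqref{eq.sb} give
\[
\sum_is_i(a_i-\mu_i)|\psi(y_i)|\le\ip z{sb}\le C\kappa.
\]
Further, $s_ia_i\psi(y_i)=s_i[a_i\psi(y_i)]_M$. The sum of these terms therefore differs from the clipped sum in \eqref{eq.E3} by at most $M\sum_i(1-s_i)\le C\kappa$. Consequently
\begin{equation}\label{eq.bias}
\Big|\sum_is_i\mu_i\psi(y_i)-\E_\pi\psi(\ip v\phi)\Big|\le C\kappa.
\end{equation}

\emph{Gradient.} Take $v=T^\top e/2$ for a unit vector $e$. Then $\sum_i\mu_i^2y_i^2\le N^2$, so Cauchy--Schwarz and \eqref{eq.N} give
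\[
\sum_i(1-s_i)\mu_i|y_i|\le\sqrt{Ck}\,N\le C\kappa.
\]
Combine this with \eqref{eq.bias} for the identity and take the supremum over $e$. We obtain $\|T(\sum_i\mu_i\phi_i-e_0)\|\le C\kappa$. The two blocks of this vector are
\[
\sum_i\mu_i-1\quad\text{and}\quad\frac1\sigma\Big[\Big(\sum_i\mu_i-1\Big)(m-c)+\sum_i\mu_i(f_i-m)\Big].
\]
Since $\|m-c\|\le\sigma$, this proves \eqref{eq.grad}.

\emph{Curvature.} Now let $v$ be any unit vector, with its own $y$, $b$ and $s$. Put $\tau_i=\frac12s_i[Ry_i]_1$, and evaluate the objective in \eqref{eq.G} at $u=Rv$ and at the point $(\mu_i(1+\tau_i))_i$. Using $\log(a_i/\mu_i)=z_i$ and the triangle inequality for $\Omega$,
\begin{align*}
G(Rv)-G(0)\ge{}&R\sum_i\mu_iy_i+\sum_i\mu_i\big[R\tau_iy_i+\tau_i-(1+\tau_i)\log(1+\tau_i)\big]\\
&+\ip z{\mu\tau}-\Omega(\mu\tau).
\end{align*}
Since $\log(1+\tau_i)\le\tau_i$, the bracket is at least
\[
R\tau_iy_i-\tau_i^2\ge\tfrac14s_ih(Ry_i)=\tfrac R4s_i\psi_R(y_i).
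\]
Since $\mu_i|\tau_i|\le Rs_ib_i/2$, the last two terms are together at least $-2\Omega(\mu\tau)\ge-R\,\Omega(sb)\ge-CR\kappa$. Applying \eqref{eq.bias} with $\psi=\psi_R$ proves \eqref{eq.curv}.
\end{proof}

\subsection{Combining the Two Samples}
Suppose both samples are good, and abbreviate $\kappa_p=\kappa_p(k/n_p)$ and $\kappa_q=\kappa_q(k/n_q)$. Taking $v=e_0$ shows that $\Gamma(R)\le1$, so \eqref{eq.cond} forces $\kappa_p+\kappa_q<1/C_0$. For $C_0$ large, \eqref{eq.E3} with $v=e_0$ shows that each sample has a positive weight. Lemma \ref{lem.det} then applies to all admissible $(c,\sigma)$ simultaneously, including those chosen from the data.

We first remove the free mass in \eqref{eq.G}. Write $u=(\alpha,\Delta)$ and $\mu=\varrho\nu$, where $\nu$ is a probability vector. Since $\Omega$ is homogeneous, maximizing over $\varrho$ gives
\begin{equation}\label{eq.profile}
G(\alpha,\Delta)=e^{\alpha+B(\Delta)},\qquad
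B(\Delta):=\max_\nu\Big\{\sum_i\nu_i\Big(\ip\Delta{f_i-m}-\log\frac{\nu_i}{a_i}\Big)-\Omega(\nu)\Big\}.
\end{equation}
The maximizing $\nu$ is the normalized maximizing $\mu$.

\emph{Step 1.} On the $p$-sample, $a_i$ is proportional to $l_p(x_i)$, so the maximizing $\nu$ at $\Delta=0$ is the minimizer of $H^p_{c,\sigma}$. For $C_0$ large, \eqref{eq.grad} shows that $\sigma\ge1$ and $\|c-m\|\le\sigma$ imply
\begin{equation}\label{eq.contract}
\Big\|\sum_i\nu_if_i-m\Big\|\le C\kappa_p\sigma\le\sigma/2.
\end{equation}
With $(c,\sigma)=(m,1)$, this places a convex combination of the $f_i$ within $1/2$ of $m$. Hence $\|c_0-m\|\le2^J$. By induction and \eqref{eq.contract}, $\|c_j-m\|\le2^{J-j}$ for $j\le J$. The last iteration then gives $\|\tilde m-m\|\le C\kappa_p\le1$.

\emph{Step 2.} We can now apply Lemma \ref{lem.det} to the $q$-sample with $(c,\sigma)=(\tilde m,1)$. Consider the convex function
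\[
\mathcal L(\alpha,\Delta):=G(\alpha,\Delta)-\alpha-\ip\Delta{\tilde m-m}.
\]
Here $a_i$ is proportional to $l_q(x_i)e^{\ip{\delta^*}{f_i}}$, so \eqref{eq.profile} gives
\begin{equation}\label{eq.link}
\min_\alpha\mathcal L(\alpha,\Delta)=1+B(\Delta)-\ip\Delta{\tilde m-m}=\tilde\ell(\delta^*+\Delta)+\text{const}.
\end{equation}
By \eqref{eq.grad} and \eqref{eq.curv}, every unit vector $v$ satisfies
\[
\mathcal L(Rv)-\mathcal L(0)\ge R\big[\Gamma(R)/4-C(\kappa_p+\kappa_q)\big]>0
\]
once $C_0$ is large enough. By convexity, $\mathcal L$ attains its minimum, and all its minimizers lie in the ball of radius $R$. The theorem follows from \eqref{eq.link}.\qed

\section{Proof of Theorem \ref{thm.minimax}}\label{sec.proof2}
\emph{Part (i).} Apply Theorem \ref{thm.main} with $R=2C_0A^4\mathcal R$, using Propositions \ref{prop.gamma}(a) and \ref{prop.K}(e).

\emph{Part (ii).} Let $x=(U,\Xi)\in(0,1)\times\R^d$ and $f(x)=\Xi$, with $U$ uniform under both priors. Realize $W_p$ and $W_q$ as functions of $U$, and set $l_p=W_p(U)$ and $l_q=W_q(U)$.

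Choose the side $(W,n)$ that contributes more to $\mathcal R$. There is a function $b=b(U)\in[0,1]$ with
\[
\E b^2\le k/n,\qquad\E[Wb]\ge\mathcal R/4.
\]
On the chosen side let $\Xi\,|\,U\sim\mathcal N(b(U)\beta,I_d)$, where $\|\beta\|=\rho:=1/14$. On the other side let $\Xi\,|\,U\sim\mathcal N(0,I_d)$. Only $\beta$ varies. The KL divergence between the laws of the data under $\beta$ and $\beta'$ is
\begin{equation}\label{eq.kl}
\tfrac12n\,\E b^2\,\|\beta-\beta'\|^2\le2k\rho^2.
\end{equation}

We next compute the target. If the chosen side is $p$, then $\log Z(\delta)=\|\delta\|^2/2$ and $\delta^*=m=\E[Wb]\beta$. If it is $q$, then $m=0$ and
\[
\log Z(\delta)=\|\delta\|^2/2+\log\E\big[We^{b\ip\beta\delta}\big].
\]
This function is smooth and strongly convex. Its unique stationary point is $\delta^*=-\theta\beta$, where $\theta$ is the unique solution of
\[
\theta=\frac{\E[Wb\,e^{-\theta b\rho^2}]}{\E[We^{-\theta b\rho^2}]}.
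\]
Thus $\theta\in[0,1]$, it does not depend on $\beta$, and $\theta\ge\E[Wb]/e$. In both cases Assumption \ref{ass} holds and
\begin{equation}\label{eq.sep}
\|\delta^*(\beta)-\delta^*(\beta')\|\ge\frac{\mathcal R}{4e}\|\beta-\beta'\|.
\end{equation}

These problems belong to the class. We have $\|m\|,\|\delta^*\|\le1$ and $Z(\delta^*)\ge1/e$, while $w_p=W_p$ and $w_q=W_qe^{\ip{\delta^*}\Xi}/Z(\delta^*)$. Given $U$, the vector $\Xi$ is Gaussian with identity covariance and mean of norm at most one. Cauchy--Schwarz and one-dimensional Gaussian moments therefore give \eqref{eq.env} with an absolute constant.

For the small-ball condition, let $v=(v_0,v_1)$ be a unit vector. Under $\pi_*$ and given $U$, the variable $\ip v\phi$ is Gaussian with variance $\|v_1\|^2$ and mean within $\|v_1\|$ of $v_0$. Either its standard deviation is at least $1/2$, or its mean has absolute value at least $(\sqrt3-1)/2>1/4$. In both cases $\pi_*(|\ip v\phi|\ge1/4)\ge1/2$.

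It remains to apply standard testing bounds \cite[Chapter 2]{tsybakov}. If $d\le16t$, use two opposite values of $\beta$. By \eqref{eq.kl} their divergence is at most $t/4$. Every test errs under one of them with probability at least $\frac14e^{-\mathrm{KL}}\ge\frac14e^{-t/4}>e^{-t}$, since $t\ge2$.

If $d>16t\ge32$, the Varshamov--Gilbert bound gives at least $2^{d/8}$ sign vectors at mutual Hamming distance at least $d/8$. After scaling by $\rho/\sqrt d$, they are $\rho/\sqrt2$-separated values of $\beta$. By Fano's inequality and $k\le2d$, every test errs under one of them with probability at least
\[
1-\frac{4d\rho^2+\log2}{(d/8)\log2}>\frac12>e^{-t}.
\]
In either case, turn $\bar\delta$ into a test by selecting the nearest target. By \eqref{eq.sep}, an error of this test implies $\|\bar\delta-\delta^*\|\ge c_*\mathcal R$ with $c_*=\rho/(8\sqrt2e)$.

\emph{Part (iii).} By Proposition \ref{prop.K}(c) with $L=\eta n/d$, condition \eqref{eq.iff} is equivalent to $K_{d/n}(W)\to0$. Suppose this holds for both samples. By Proposition \ref{prop.K}(a), we can let $t\to\infty$ so slowly that $\mathcal R\to0$, and (i) gives uniform consistency. Otherwise $\mathcal R$ with $t=2$ stays away from zero along a subsequence, and (ii) rules out uniform consistency.\qed

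\section{Proof of Theorem \ref{thm.pre}}\label{sec.proof3}
For either sample, put $M_1=2\sqrt D\,\bar\kappa(1/n)$ and $Y=a\|\phi\|/M_1$. By \eqref{eq.norm} and \eqref{eq.huber}, $n\E h(Y)\le1$. Splitting the summands according to whether $Y\le1$ gives
\[
\E\Big\|\sum_ia_i\phi_i-e_0\Big\|\le M_1\big(n\E[Y^2;Y\le1]\big)^{1/2}+2M_1n\E[Y;Y>1]\le3M_1.
\]
Let $\mathcal E=\eta^{-1}\sqrt d\,[\bar\kappa_p(1/n_p)+\bar\kappa_q(1/n_q)]$, so that $\mathcal E<1/C_1$ by hypothesis. By Markov's inequality, with probability at least $1-2\eta/3$, both samples satisfy $\|\sum_ia_i\phi_i-e_0\|\le C\mathcal E$. For $C_1$ large, both then have $\sum_ia_i\ge1/2$, and $\|\hat m-m\|\le C\mathcal E$.

Apply \eqref{eq.E3} to the $q$-sample with $\psi=\psi_R$, $k=d+2+\log(1/\eta)$ and $M=\bar\kappa_q(k/n_q)/k$. Proposition \ref{prop.K}(a) gives $kM\le\sqrt k\,\bar\kappa_q(1/n_q)\le C\mathcal E$. Since $\psi_R\ge0$, with probability at least $1-\eta/3$ we have
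\[
\sum_ia_i\psi_R(\ip v{\phi_i})\ge\Gamma(R)-C\mathcal E\quad\text{for all unit }v.
\]

For $u=(\alpha,\Delta)$, consider the convex function
\[
\mathcal L(u)=\sum_ia_ie^{\ip u{\phi_i}}-\alpha-\ip\Delta{\hat m-m}.
\]
Its minimum over $\alpha$ equals $\ell(\delta^*+\Delta)$ up to a constant. On the events above, the inequality $e^y-1-y\ge h(y)/4$ gives
\[
\mathcal L(Rv)-\mathcal L(0)\ge R\big[\Gamma(R)/4-C\mathcal E\big]>0
\]
for all unit $v$, once $C_1$ is large enough. By convexity, $\mathcal L$ attains its minimum and all its minimizers lie in the ball of radius $R$, which proves the theorem.\qed

\end{document}
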